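\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\Rad}{\mathfrak R_m}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\SO}{SO}

\title{A Tight Generalization Bound for Deep Equivariant Networks:\\ Finite Subgroups Are Worth a Maximal Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equivariant networks are observed to need fewer samples than unconstrained ones, by a factor that grows with the group and then saturates. We determine this factor, up to logarithms, for deep norm-bounded networks of unlimited width on stationary Gaussian inputs. The Rademacher complexity on $m$ samples is $\sqrt{\kappa/m}$, where $\kappa$ is an explicit function of the input energy, degree and type of each irreducible representation. Without symmetry, $\kappa$ is the total energy. The law holds at every depth for ReLU convolutional networks over a finite group with bounded Frobenius norms. At fixed depth it holds for every compact group under a weaker constraint of path-norm type, if the activations after the first layer are smooth. In that setting ReLU costs an extra term $m^{-1/4}$. We deduce that the best finite subgroup of a compact Lie group is worth its maximal torus, up to a constant. On white spherical signals of bandwidth $F$, the group $\SO(3)$ saves a factor of order $F^2$, the cyclic group $C_N$ saves $\min(N,F)$, and no finite subgroup saves more than order $F$. We also prove a gain for deep networks on any Lipschitz image of a Gaussian.
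\end{abstract}

\section{Introduction}

A network equivariant to a finite group $H$ sees, in effect, every transformed copy of each training example. One therefore expects it to need $|H|$ times fewer examples. The experiments of Behboodi, Cesa and Cohen \cite{BCC22} both support and qualify this expectation. The error decays roughly like $1/\sqrt{|H|}$, but when $H$ stands in for a continuous symmetry $G$, the improvement stops at a size set by the frequencies in the data. Their PAC-Bayesian bound points to the multiplicities, degrees and types of irreducible representations (irreps) as the relevant quantities. Two questions remain. What factor does a group actually save a deep network? And how much of the saving survives when $G$ is replaced by a finite subgroup, as implementations of group convolution require?

Norm-based theory has had difficulty with both. For worst-case inputs and bounded filter norms there is no saving \cite{BC24}. For a fixed input distribution, Yang and Zhu \cite{YZ25} remark that a group-dependent reduction of the Rademacher complexity might be expected, but they show only that the usual bound does not get worse. Depth adds an obstacle. The contraction principle, which is the standard way to remove a layer, needs an independent sign at every point where the activation is evaluated. All points of an orbit, however, share one sign. Convexity does not resolve this, because a single deep unit can depend on arbitrarily many filters.

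\paragraph{Contributions}
We prove upper and lower bounds for deep equivariant networks that match up to logarithms (Theorem~\ref{thm:main}). They identify an \emph{effective order} of the group, which is defined for continuous groups as well and can be much smaller than $|H|$. We then determine the effective order of the best finite subgroup of any compact Lie group (Theorem~\ref{thm:finite}). Discretizing the group costs a bounded factor on all inputs exactly when its identity component is abelian. Finally, we give a bound for non-Gaussian inputs, with no logarithms and polynomial dependence on depth, in which the gain is measured by the spectral norms of the first-layer convolutions (Theorem~\ref{thm:lip}).

\section{Related Works}

\textbf{Equivariant networks.} We use the group convolutions of \cite{CW16}. A factor $1/\sqrt{|H|}$ appears in \cite{SGSR17}, through covering numbers of the input space. Exact gains are known for linear models \cite{EZ21} and for kernel methods \cite{MMM21,BVB21,TJ23}, where the features are not learned. For networks, \cite{BCC22} gives a distribution-free bound that depends on the widths. The follow-up \cite{BC24} gives width-free bounds and, for one hidden layer, a matching worst-case lower bound. It also notes that \cite{VSS22} yields a gain through the spectral norm when there is one hidden layer and the activation is given by a power series. This is the closest predecessor of Theorem~\ref{thm:lip}. Saturation of the gain from finite rotation groups has been shown for covariance estimation \cite{Nem26}. That non-abelian connected Lie groups cannot be approximated by finite groups goes back to Jordan and Turing \cite{Tur38}; see also \cite{BW65}. We determine the statistical cost of this fact for networks.

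\textbf{Generalization error for neural networks.} Width-free bounds under path and Frobenius norms are due to \cite{NTS15,GRS18}, and bounds with products of spectral norms to \cite{BFT17,NBS18,Sha26}. All of them scale with the norm of the input. Our treatment of depth borrows the idea of composing unbiased random sketches from Daniely and Granot \cite{DG19,DG24}, and the antithetic telescoping sum from multilevel Monte Carlo \cite{Gil15}. Here the sketches must also have small Lipschitz constants, since that is how the symmetry enters.

\section{Background}

\subsection{Preliminaries and notation}

A compact group $G$ acts orthogonally on $\R^d$. We write $gx$ for the action and $\E_g$ for the average under the Haar probability measure, which also defines the spaces $L^p(G)$. A real irrep $\psi$ has degree $\dim_\psi$ and type $c_\psi\in\{1,2,4\}$, the dimension of its commutant. If $\psi$ has multiplicity $m_\psi$ in a representation, the intertwiners from $\psi$ into that representation form a space of dimension $c_\psi m_\psi$. The sample size is $m$, and $\ell=\log(8dm)$. The letters $C,c$ denote positive absolute constants.

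Except in Section~\ref{sec:lip}, the input is $x\sim N(0,\Sigma)$, where $\Sigma$ commutes with $G$ and is scaled so that $\|\Sigma\|_2=1$. The label $y\in\{\pm1\}$ may depend on $x$ in any way. Let $E_\psi$ be the expected squared norm of the $\psi$-isotypic component of $x$. Define
\begin{equation}\label{eq:kappa}
\kappa(G)=\max\Big\{1,\ \max_\psi\frac{E_\psi}{\dim_\psi^2/c_\psi}\Big\},
\qquad |G|_{\rm eff}=\frac{\tr\Sigma}{\kappa(G)} .
\end{equation}
The denominator $\dim_\psi^2/c_\psi$ is the dimension that $\psi$ occupies in $L^2(G)$. The trivial group has $\kappa=\tr\Sigma$.

With independent uniform signs $\xi_i$, the Rademacher complexity of a class $\F$ is
\[
\Rad(\F)=\frac1m\,\E\sup_{f\in\F}\sum_{i=1}^m\xi_if(x_i).
\]
Let $\mathcal L(f)=\mathbb P(yf(x)\le0)$, and let $\hat{\mathcal L}_\gamma(f)$ be the fraction of examples with $yf(x)\le\gamma$. The standard margin bound \cite{MRT18} says that with probability at least $1-\delta$, every $f\in\F$ satisfies
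\begin{equation}\label{eq:margin}
\mathcal L(f)\le\hat{\mathcal L}_\gamma(f)+\frac{2\Rad(\F)}{\gamma}+\sqrt{\frac{\log(1/\delta)}{2m}} .
\end{equation}
Conversely, for random labels $\Rad(\F)$ is exactly the expected largest gap between the training and test values of $yf(x)$.

\subsection{Equivariant neural networks}

\textbf{Example.} Let $C_N$ shift a periodic signal with several channels. Then $\kappa$ is the peak of the power spectrum, summed over channels, and $\tr\Sigma$ is the sum of this spectrum over all $N$ frequencies. The effective order is $N$ for a flat spectrum and is bounded when a few frequencies dominate.

\textbf{General Model.} Fix a depth $L\ge2$ and $1$-Lipschitz activations $\sigma_l$ with $\sigma_l(0)=0$. A group convolutional network has channels $h_{l,j}\in L^2(G)$ given by
\[
h_{1,j}(g)=\ip{w_j}{gx},\qquad
h_{l+1,j}=\sum_{j'}a_{l+1,j,j'}*\sigma_l(h_{l,j'}),\qquad (a*u)(g)=\E_{g'}\,a(g')u(g'g).
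\]
The last layer has one channel and constant filters, so its output is an invariant number. The other widths are unrestricted. We consider two classes.

\emph{Frobenius norms.} Put $\|W_1\|_F^2=\sum_j\|w_j\|^2$, and $\|W_l\|_F^2=\sum_{j,j'}\|a_{l,j,j'}\|_{L^2}^2$ for $l\ge2$. For a finite group $H$, let $\mathcal N_L^H$ be the class of ReLU networks with $\prod_l\|W_l\|_F\le1$. This product equals the product of the ordinary Frobenius norms of the weight matrices. Up to scaling, $\mathcal N_L^H$ is the multi-layer class of \cite{BC24}.

\emph{Path norms.} Let $\F_1=\{\ip w\cdot:\|w\|\le1\}$, and let $\F_{l+1}$ consist of the finite sums $\sum_j\alpha_j\,\sigma_l\circ f_j$ with $f_j\in\F_l$ and $\sum_j|\alpha_j|\le1$. Write $\bar f(x)=\E_gf(gx)$. Let $\F_L^G$ be the pointwise closure of $\{\bar f:f\in\F_L\}$; the closure does not affect $\Rad$. This class contains every invariant member of $\F_L$, whatever its architecture. It also contains every group convolutional network with $\|w_j\|\le1$ and $\sum_{j'}\|a_{l,j,j'}\|_{L^1}\le1$. For ReLU, $\F_L$ is the unit ball of the path norm with Euclidean norms in the first layer. In general, other norm budgets are absorbed by rescaling the activations and the output.

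\section{Generalization bound}

Our main result replaces the total input energy $\tr\Sigma$ by $\kappa$.

\begin{theorem}[Complexity of Deep Equivariant Networks]\label{thm:main}
The following hold for all $d$, $m$, $L\ge2$ and $\Sigma$ as above.
\begin{enumerate}
\item[(a)] For every finite group $H$,
\[
c\sqrt{\frac{\kappa(H)}m}\ \le\ \Rad(\mathcal N_L^H)\ \le\ C L\,\ell^2\log(2m|H|)\sqrt{\frac{\kappa(H)}m}.
\]
\item[(b)] Suppose that $\sigma_l'$ is $\beta$-Lipschitz for $l\ge2$, where $\beta\in[1,\infty]$ and $\beta=\infty$ means no assumption. For every compact group $G$,
\[
\Rad(\F_L^G)\ \le\ (C\ell)^{CL}\ \frac{\sqrt{\kappa(G)}+\min\{\beta,m^{1/4}\}}{\sqrt m}.
\]
\item[(c)] If $\sigma_1$ is ReLU and the other activations are the identity on $[0,\infty)$, then $\Rad(\F_L^G)\ge c\sqrt{\kappa(G)/m}$.
\end{enumerate}
\end{theorem}

At fixed depth, parts (b) and (c) match up to logarithms for all $m$ when the later activations are ELU, for which $\beta=1$. For ReLU throughout, they match when $m\le\kappa^2$. In these cases, and in case (a), inequality \eqref{eq:margin} reads
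\[
\mathcal L(f)\le\hat{\mathcal L}_\gamma(f)+\tilde{\mathcal O}\Bigg(\sqrt{\frac{\E\|x\|^2}{\gamma^2\,m\,|G|_{\rm eff}}}\Bigg).
\]
This is the bound for an unconstrained network trained on $m|G|_{\rm eff}$ examples.

The proof has two steps. We first control feature maps that depend on a limited number of filters (Section~\ref{sec:orbit}). We then express a deep network of any width through such maps (Section~\ref{sec:sketch}). All proofs are in the supplementary material.

\subsection{Concentration in the Fourier Domain}\label{sec:orbit}

For $\phi:\R^k\to\R$ and $W\in\R^{k\times d}$, let $u_{\phi,W}(x)\in L^2(G)$ be the feature map $g\mapsto\phi(Wgx)$.

\begin{lemma}[Concentration of Feature Maps]\label{lem:orbit}
Let $\Phi$ be a finite set of $1$-Lipschitz functions on $\R^k$. Let $\Gamma_1,\dots,\Gamma_m$ be fixed linear maps of norm at most $1$ from $L^2(G)$ to a Hilbert space. Then
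\[
\E\sup_{\phi\in\Phi,\ \|W\|_F\le1}\Big\|\sum_{i=1}^m\Gamma_i\big(u_{\phi,W}(x_i)-\E u_{\phi,W}(x_i)\big)\Big\|
\le C\ell^2\sqrt{m\big(\kappa(G)+k+\log|\Phi|\big)} .
\]
\end{lemma}

We sort the Fourier components of $W$ by size and reveal the corresponding components of $x$ in that order. Components of size $2^{-t}$ cause fluctuations of order $2^{-t}$, and the components of at least that size take about $4^t(\kappa+k)$ parameters to describe. The two effects cancel at every scale. The operators $\Gamma_i$ are needed for depth: in part (a) they are random convolutions produced by the second layer.

\subsection{Multilevel Representation of Deep Networks}\label{sec:sketch}

Subsampling a network to accuracy $\varepsilon$ leaves about $\varepsilon^{-2}$ filters or more, and the term $k$ in Lemma~\ref{lem:orbit} would then spoil the rate. We use a telescoping sum instead, in which terms with many filters have small Lipschitz constants.

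Let $n_*$ be the power of two in $[\sqrt m,2\sqrt m)$, and let $n$ range over $1,2,4,\dots,n_*$. For $R\ge1$ put
\[
\theta_n=\min\{R/\sqrt n,\ \beta R^2/n\}.
\]
We call a class of functions \emph{$R$-representable} if there are integers $k_n\le Rn$ and sets $\Phi_n$ of functions on $\R^{k_n}$ such that:
\begin{enumerate}
\item[(i)] $\log|\Phi_n|\le Rn$, and every $\phi\in\Phi_n$ is $\theta_n$-Lipschitz and bounded by $\theta_n$.
\item[(ii)] For each $f$ in the class there are random pairs $(\phi_n,W_n)$ and a random vector $w$, with $\phi_n\in\Phi_n$ and with $w$ and all rows of $W_n$ in the unit ball, such that for every $x$
\[
\Big|f(x)-\sum_n\E\,\phi_n(W_nx)\Big|\le\theta_{n_*}+\E\big(|\ip wx|-\ell\big)_+ .
\]
\end{enumerate}

\begin{lemma}[Multilevel Representation]\label{lem:sketch}
Under the assumptions of Theorem~\ref{thm:main}(b), $\F_L$ is $R$-representable with $R=(C\ell^{3/2})^L$.
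\end{lemma}

\textbf{Remarks on the effective order.} For a finite group, $\sum_\psi\dim_\psi^2/c_\psi=|H|$, so $|H|_{\rm eff}\le|H|$. Equality requires the energy to be distributed over the irreps as in the regular representation. White noise on freely permuted pixels attains it, for abelian and non-abelian groups alike. Large degrees matter when the energy is concentrated. If one irrep carries a share $p$ of it, the gain is at most $\dim_\psi^2/(c_\psi p)$, which is at most $2/p$ for an abelian group.

An assumption beyond second moments is necessary. Let $H=(\mathbb Z/2)^n$ act on its regular representation, so that $d=|H|$. Let $x=\pm\sqrt d\,e_\chi$, where $e_\chi$ is a uniformly random normalized character and the sign is random. The covariance is the identity. But $\E_g|\ip w{gx}|=\sqrt d\,|\ip w{e_\chi}|$, and these functions have complexity of order $\sqrt{d/m}$.

\textbf{Comparison to \cite{BCC22} and \cite{BC24}.} The bound of \cite{BCC22} is distribution-free and uses spectral norms, so neither bound implies the other. For an abelian group and inputs of norm $\sqrt{\tr\Sigma}$, its complexity term is at least of order $\sqrt{\tr\Sigma/m}$, already for one unit-norm filter followed by average pooling. The bounds of \cite{GRS18,BC24} for $\mathcal N_L^H$ have that order too. Theorem~\ref{thm:main}(a) improves on them by $\sqrt{|H|_{\rm eff}}$, up to logarithms and the factor $L$, and shows that no more is possible.

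\subsection{Non-Gaussian Inputs}\label{sec:lip}

A gain persists for much more general inputs if the first-layer convolutions have small spectral norms. Let $\F^G_{L,\lambda}$ be defined like $\F_L^G$, with the extra requirement that each first-layer filter satisfies
\begin{equation}\label{eq:flat}
\E_g\ip w{gv}^2\le\lambda^2\|v\|^2\qquad\text{for all }v\in\R^d .
\end{equation}

\begin{theorem}[Lipschitz Images of a Gaussian]\label{thm:lip}
Let $x=\Psi(z)$, where $z$ is a standard Gaussian vector of any dimension and $\Psi$ is $1$-Lipschitz. Put $B^2=\E\|x\|^2$. If every $\sigma_l'$ is $\beta$-Lipschitz, then
\[
\Rad(\F^G_{L,\lambda})\le C\lambda\,\frac{\sqrt d+(1+\beta L^{5/2})B}{\sqrt m}.
\]
\end{theorem}

The law of $x$ need not be invariant. If $H$ permutes the pixels freely and each filter is supported on $k$ pixels, Cauchy--Schwarz gives \eqref{eq:flat} with $\lambda^2=k/|H|$. This yields the factor $1/\sqrt{|H|}$ at any depth and width.

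\section{Finite Subgroups of a Continuous Symmetry}

Let $G$ be a compact Lie group with maximal torus $T\cong(\R/\mathbb Z)^r$, and let $T_N\cong(C_N)^r$ be the subgroup of elements of $T$ whose order divides $N$. The frequencies of the input are the characters of $T$ that occur in $\mathbb C^d$, viewed as points of $\mathbb Z^r$.

\begin{theorem}[The Best Finite Subgroup]\label{thm:finite}
There is a constant $I_G$, depending only on the Lie group $G$, such that for every action and every $\Sigma$ commuting with it:
\begin{enumerate}
\item[(a)] every finite subgroup $H$ satisfies $|H|_{\rm eff}\le\min\{|H|,\ I_G\,|T|_{\rm eff}\}$;
\item[(b)] if all frequencies lie in $[-F,F]^r$, then $|T_N|_{\rm eff}=|T|_{\rm eff}$ for all $N>2F$.
\end{enumerate}
Moreover, the ratio of $|G|_{\rm eff}$ to the largest $|H|_{\rm eff}$ over finite subgroups is bounded over all actions and covariances if and only if the identity component of $G$ is abelian.
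\end{theorem}

For $\SO(2)$ and $\mathrm O(2)$, the groups studied in \cite{BCC22}, discretization is therefore essentially free, and the gain saturates at a size proportional to the bandwidth. This agrees qualitatively with their experiments.

The case of $\SO(3)$ is different. Let $\psi_j$ be its irrep of degree $2j+1$, and take $\Sigma=I$. Signals on the sphere of bandwidth $F\ge1$ form $\bigoplus_{j\le F}\psi_j$, in which frequency $q\in[-F,F]$ has multiplicity $F+1-|q|$. Signals on the group form $\bigoplus_{j\le F}(2j+1)\psi_j$, in which it has multiplicity $(F+1)^2-q^2$. In both cases $\kappa(\SO(3))=1$. Summing multiplicities over residue classes modulo $N$, and using Theorem~\ref{thm:finite}, gives the following effective orders up to absolute constants.

\begin{center}
\begin{tabular}{lccc}
\toprule
Input & $C_N$ & best finite subgroup & $\SO(3)$\\
\midrule
signals on the sphere & $\min(N,F)$ & $F$ & $F^2$\\
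signals on $\SO(3)$ & $\min(N,F)$ & $F$ & $F^3$\\
\bottomrule
\end{tabular}
\end{center}

\begin{remark}
The loss also affects training, by the symmetry argument of \cite{Ng04,LZA21}. Label a white spherical signal by the sign of its mean. By Theorem~\ref{thm:main}(b), minimizing the margin loss over the ReLU class $\F_L^{\SO(3)}$ reaches any fixed error with $\operatorname{polylog}F$ samples. Now train an $H$-convolutional network by gradient descent from isotropic Gaussian first-layer filters. This procedure commutes with rotations of the subspace of $H$-invariant signals, so it learns all homogeneous halfspaces of that subspace equally well. Each finite $H<\SO(3)$ fixes a non-constant polynomial of degree at most $6$ on the sphere, and its powers show that the subspace has dimension greater than $F/6$. By \cite{Lon95}, a small constant error then requires $\Omega(F)$ samples.
\end{remark}

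\section{Conclusion}

For the deep classes studied here, symmetry multiplies the sample size by an effective order that can be read from the power spectrum of the input. Finite subgroups recover only the part of it that comes from a maximal torus.

The results have limitations. The matching bounds assume Gaussian inputs and concern uniform convergence. Their logarithmic factors are too large to distinguish between small groups, and in Theorem~\ref{thm:main}(b) the power of the logarithm grows with depth. For ReLU networks under the path norm, we do not know whether the term $m^{-1/4}$ can be removed.

\clearpage
\appendix
\section*{Supplementary Material}

\section{Gaussian Inequalities}

For a subset $K$ of a Hilbert space, let $\omega(K)=\E\sup_{u\in K}\ip Zu$ be its Gaussian width, where $Z$ is standard Gaussian (the isonormal process, in infinite dimension). We use the following facts. The first two are in \cite{BLM13}.
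\begin{enumerate}
\item[(G1)] A $\Lambda$-Lipschitz function $Y$ of a standard Gaussian vector with $\E Y\le\mu$ satisfies $\E e^{tY}\le e^{t\mu+t^2\Lambda^2/2}$ for $t>0$. The maximum of $n$ variables obeying this bound has expectation at most $\mu+\Lambda\sqrt{2\log n}$. In particular, the convex hull of $n$ sets of width at most $\omega$, all lying in the ball of radius $\rho$, has width at most $\omega+\rho\sqrt{2\log n}$.
\item[(G2)] (Sudakov--Fernique.) A $\Lambda$-Lipschitz image of $K$ has width at most $\Lambda\,\omega(K)$.
\item[(G3)] (Maurey--Pisier \cite{Pis86}.) If $\Xi$ is a Lipschitz map between Euclidean spaces and $\varphi$ is convex, then $\E\varphi(\Xi(z)-\E\Xi(z))\le\E\varphi(\frac\pi2D\Xi(z)z')$ for independent standard Gaussians $z,z'$.
\item[(G4)] (\cite{Tro12}.) If $O_1,\dots,O_n$ are orthogonal $p\times p$ matrices and the $z_j$ are independent standard normals, then $\mathbb P(\|n^{-1/2}\sum_jz_jO_j\|_2\ge s)\le2pe^{-s^2/2}$.
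\end{enumerate}

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Proof of Lemma~\ref{lem:orbit}: Concentration of Feature Maps}

Write $x=\Sigma^{1/2}z$ with $z$ standard Gaussian, and put $A=W\Sigma^{1/2}$. Then $Wgx=Agz$ and $\|A\|_F\le1$. Let $J=\lceil\log_4d\rceil$, so that $J+1\le\ell$.

\paragraph{Sorting the components.}
For $0\le a<J$, let $V_a$ be the span of the eigenvectors of $\Sigma$ with eigenvalue in $(4^{-a-1},4^{-a}]$. Let $V_J$ be the span of the remaining ones. These spaces are invariant. Let $P_a$ be the projection onto $V_a$, and let $m_{a,\psi}$ be the multiplicity of $\psi$ in $V_a$. Then
\begin{equation}\label{eq:mult}
c_\psi m_{a,\psi}\le4^{a+1}\kappa\dim_\psi .
\end{equation}
For $a<J$ this follows from $E_\psi\ge4^{-a-1}m_{a,\psi}\dim_\psi$. For $a=J$ it follows from $c_\psi m_{a,\psi}\le4d$.

The matrix $M=\E_g\,g^\top A^\top Ag$ commutes with $G$. So $\R^d$ is an orthogonal sum of irreducible subspaces $U_j\subset V_{a_j}$, on each of which $P_{a_j}MP_{a_j}$ is a scalar $\mu_j\ge0$. Since $\tr(P_aMP_a)=\|AP_a\|_F^2\le4^{-a}\|WP_a\|_F^2$, we have
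\begin{equation}\label{eq:budget}
\sum_j4^{a_j}\mu_j\dim U_j\le1 .
\end{equation}
For $0\le t<J$, let $Q_t$ project onto the sum of the $U_j$ with $\mu_j\in(4^{-t-1},4^{-t}]$. Let $Q_J$ project onto the sum of the others. These projections depend on $W$ and commute with $G$ and with each $P_a$. For $v$ in the range of $Q_t$, Cauchy--Schwarz gives
\begin{equation}\label{eq:lip}
\E_g\|Agv\|^2=v^\top Mv\le(J+1)\sum_a v^\top P_aMP_av\le\ell\,4^{-t}\|v\|^2 .
\end{equation}

\paragraph{Counting.}
Let $\mathcal A_t$ be the set of pairs $(A',A'')=(AQ_{<t},AQ_t)$ obtained as $W$ varies. Put $\eta=1/(dm)$. We claim that $\mathcal A_t$ contains an $\eta$-net in Frobenius norm whose size has logarithm at most $C4^t(\kappa+k)\ell$. For $t=J$ this holds because the pairs lie in the unit ball of a space of dimension $2kd\le2k4^J$.

Let $t<J$. Only the indices $j$ with $\mu_j>4^{-t-1}$ matter, and by \eqref{eq:budget} they satisfy $\sum_j4^{a_j}\dim U_j\le4^{t+1}$. Choose isometric intertwiners $S_j$ from irreps $\psi_j$ onto $U_j$, and put $D_j=AS_j$. Each of $A'$ and $A''$ is a sum of terms $D_jS_j^\top$.

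For each $j$, record $a_j$, $\psi_j$ and the sum to which the term belongs. There are at most $(2d+1)^{4^{t+1}}$ such lists. Given the list, the $S_j$ and $D_j$ range over a linear space of dimension
\[
\sum_j\big(c_{\psi_j}m_{a_j,\psi_j}+k\dim U_j\big)\le4^{t+1}(4\kappa+k),
\]
by \eqref{eq:mult}. They lie in a ball of radius $\sqrt{d+1}$. Placed side by side, the $S_j$ have orthonormal columns and the $D_j$ have Frobenius norm at most $1$. Hence $(A',A'')$ is a $C$-Lipschitz function of these parameters. The volume bound for nets proves the claim.

\paragraph{Martingale increments.}
Let $z'$ be an independent standard Gaussian. For $b\in\R^k$ define $\Delta(z)\in L^2(G)$ by
\[
\Delta(z)(g)=\phi(A'gz+A''gz+b)-\E_{z'}\,\phi(A'gz+A''z'+b).
\]
Put $u_t(z)(g)=\E_{z'}\phi(AQ_{\le t}\,gz+AQ_{>t}z')$. Then $u_J=u_{\phi,W}$ and $u_{-1}=\E u_{\phi,W}$. The difference $u_t-u_{t-1}$ is the average of $\Delta$ over $b\sim N(0,AQ_{>t}A^\top)$, and this law has $\E\|b\|^2\le1$. By the triangle inequality it suffices to bound, for each $t$,
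\[
Y=\Big\|\sum_i\Gamma_i\Delta(z_i)\Big\|
\]
uniformly in $\phi$, $(A',A'')\in\mathcal A_t$ and $b$.

We always have $\|\Delta(z)\|\le\|z\|+1$. So the shifts with $\|b\|>dm$, whose probability is at most $(dm)^{-2}$, contribute at most $C$ in expectation. Moving $A'$, $A''$ and $b$ by $\eta$ changes $\Delta(z)$ by at most $C\eta(\|z\|+1)$, which also contributes at most $C$. We may thus restrict $(\phi,A',A'',b)$ to a set whose size has logarithm at most $C4^t(\kappa+k)\ell+\log|\Phi|$.

Fix a point of this set, together with a matrix $W$ from which its pair arises. Condition on the vectors $Q_{<t}z_i$. This fixes $A'gz_i=AgQ_{<t}z_i$, while $A''gz_i=AgQ_tz_i$ has the law of $A''z'$. The $\Delta(z_i)$ are therefore independent and centered, with $\E\|\Delta(z_i)\|^2\le\|A''\|_F^2\le1$. So the conditional mean of $Y$ is at most $\sqrt m$. By \eqref{eq:lip}, $Y$ is a $2^{-t}\sqrt{\ell m}$-Lipschitz function of $(Q_tz_i)_i$.

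The exponential bound in (G1) holds conditionally, and hence unconditionally. The expected maximum of $Y$ over the set is therefore at most $C\ell\sqrt{m(\kappa+k+\log|\Phi|)}$. Summing over the $J+1\le\ell$ values of $t$ completes the proof. \qed

\subsection{Upper Bound in Part (a)}

Regard a channel, evaluated on the sample, as an element of $L^2(H)^m$. Let $\U_1$ be the set of first-layer channels with $\|w\|\le1$, and let
\[
\U_{l+1}=\operatorname{conv}\{a*\relu(h):\ h\in\U_l,\ \|a\|_{L^2}\le1\}.
\]
By homogeneity, $h_{l,j}\in\pi_{l,j}\,\U_l$, where $\pi_{1,j}=\|w_j\|$ and $\pi_{l+1,j}=\sum_{j'}\|a_{l+1,j,j'}\|_{L^2}\pi_{l,j'}$. Cauchy--Schwarz gives $\sum_j\pi_{l,j}^2\le\prod_{l'\le l}\|W_{l'}\|_F^2$. So the outputs of $\mathcal N_L^H$, viewed as constant functions, lie in $\U_L$. Comparing signs with Gaussians gives
\[
m\,\Rad(\mathcal N_L^H)\le\sqrt{\pi/2}\ \E\,\omega(\U_L).
\]

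\paragraph{Later layers.}
Since $\|a\|_{L^1}\le1$, the function $a*u$ lies in the convex hull of the $2|H|$ signed translates of $u$. Hence the radius of $\U_l$ does not increase with $l$. The radius $\rho$ of the symmetric set $\U_2$ is at most $\sqrt{\pi/2}\,\omega(\U_2)$. By (G1) and (G2), for $l\ge2$,
\[
\omega(\U_{l+1})\le\omega(\U_l)+\rho\sqrt{2\log(2|H|)}.
\]
Thus $\omega(\U_L)\le CL\sqrt{\log(2|H|)}\,\omega(\U_2)$.

\paragraph{The second layer.}
Let $Z_1,\dots,Z_m$ be standard Gaussians in $L^2(H)$, and put $(\Gamma_iu)(g')=\ip{Z_i}{u(g'\,\cdot)}$. Maximizing over $a$ gives
\[
\omega(\U_2)=\E_Z\sup_{\|w\|\le1}\Big\|\sum_i\Gamma_i\,u_{\relu,w^\top}(x_i)\Big\| .
\]
In coordinates, $(\Gamma_iu)(g')=|H|^{-1/2}\sum_gz_{i,g}\,u(g'g)$ with independent standard normals $z_{i,g}$. So (G4) gives $\E\max_i\|\Gamma_i\|\le C\sqrt{\log(2m|H|)}$.

Condition on $Z$ and apply Lemma~\ref{lem:orbit} with $k=1$ to the rescaled operators. This bounds the centered part. The mean of $u_{\relu,w^\top}$ is a constant function of size at most $1$, which contributes at most $\E|\sum_i\ip{Z_i}1|\le\sqrt m$. Hence
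\[
\E\,\omega(\U_2)\le C\ell^2\sqrt{m\kappa\log(2m|H|)},
\]
and the bound follows. \qed

\subsection{Proof of Lemma~\ref{lem:sketch}: Multilevel Representation}

The class $\sigma_1\circ\F_1$ is $\ell$-representable. Take $\phi_1$ to be $\sigma_1$ applied after clipping to $[-\ell,\ell]$, and take $\phi_n=0$ for $n>1$.

Passing to sums $\sum_j\alpha_jf_j$ replaces $R$ by $R+1$. Indeed, our classes contain $0$, so we may assume $\sum_j|\alpha_j|=1$. Draw $j$ with probability $|\alpha_j|$, draw the pair and the vector for $f_j$, and multiply $\phi_n$ by the sign of $\alpha_j$.

It remains to show that composing with $\sigma=\sigma_l$, $l\ge2$, replaces $R$ by $R'=C\ell^{3/2}R$. Write $\theta_n'$ for the quantities defined by $R'$.

\paragraph{Estimators.}
Let $X_n=\phi_n(W_nx)$ be the random terms representing $f$. Define
\[
Y_1=X_1,\qquad Y_{2n}=\tfrac12(Y_n+Y_n')+X_{2n},
\]
where the three terms are independent and $Y_n'$ is a copy of $Y_n$. Each copy of each $X_j$ is given its own rows, and Lipschitz constants refer to the vector of all these linear forms.

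For each dyadic $j\le n$, the sum $Y_n$ contains $n/j$ copies of $X_j$, each with coefficient $j/n$. There are at most $\ell$ values of $j$. So $Y_n$ uses at most $\ell Rn$ rows, and the function applied to them lies in a fixed set whose size has logarithm at most $\ell Rn$. Also $\E Y_n=\sum_{j\le n}\E X_j$, and
\[
\sum_{j\le n}\frac nj\Big(\frac jn\theta_j\Big)^2\le\frac{\ell R^2}n=:s_n^2 .
\]
The summands use disjoint variables, so $Y_n$ is $s_n$-Lipschitz. By Hoeffding's lemma, for each $x$ the variable $Y_n-\E Y_n$ is sub-Gaussian with variance proxy $s_n^2$.

\paragraph{The new terms.}
Let $\tau=\ell s_n$ and $S=\frac12(Y_n+Y_n')$. Let $D$ be $\frac12(Y_n-Y_n')$ clipped to $[-\tau,\tau]$. Define $\tilde X_1=\sigma(X_1)$ and
\[
\tilde X_{2n}=\sigma(S+X_{2n})-\tfrac12\sigma(S+D)-\tfrac12\sigma(S-D).
\]
Both $|X_{2n}|$ and $|D|$ are at most $\tau$. Put $q=\min\{1,\beta\tau\}$. Then $|\tilde X_{2n}|\le\theta_{2n}+q\tau$. Moreover, $\tilde X_{2n}$ is $1$-Lipschitz in $X_{2n}$, $2q$-Lipschitz in $S$ and $q$-Lipschitz in $D$. Since $S$ and $D$ are $s_n$-Lipschitz, the supremum and the Lipschitz constant of $\tilde X_{2n}$ are both at most
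\[
\theta_{2n}+3\min\{\tau,\beta\tau^2\}\le\theta'_{2n}.
\]
These bounds hold for every realization. The term $\tilde X_1$ inherits the bounds of $X_1$. Together with the counts above, this proves (i).

\paragraph{The error.}
Without clipping, $\tilde X_{2n}$ would equal $\sigma(Y_{2n})-\frac12\sigma(Y_n)-\frac12\sigma(Y_n')$, and $\sum_n\E\tilde X_n$ would telescope to $\E\sigma(Y_{n_*})$. Clipping changes each expectation by at most
\[
\int_\tau^\infty2e^{-v^2/(2s_n^2)}\,dv\le s_ne^{-\ell^2/2}\le\frac{s_n}{8m},
\]
where we used $\ell\ge2$. These changes total at most $\ell^{3/2}R/n_*$. Next, the Lipschitz property and Taylor's theorem give
\[
|\E\sigma(Y_{n_*})-\sigma(\E Y_{n_*})|\le\min\{s_{n_*},\beta s_{n_*}^2\}.
\]
Finally, $|\sigma(\E Y_{n_*})-\sigma(f(x))|\le\theta_{n_*}+\E(|\ip wx|-\ell)_+$ by (ii) for $f$. For $C$ large, each of the three errors that do not involve $w$ is at most $\theta'_{n_*}/3$. This proves (ii), with the same $w$. \qed

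\subsection{Proof of Part (b)}

Apply (ii) at the points $gx_i$ and average over $g$. For every $f\in\F_L$,
\[
\sum_i\xi_i\bar f(x_i)\le\sum_n\sup_{\phi\in\Phi_n,\,W}\Big|\sum_i\xi_i\E_g\phi(Wgx_i)\Big|+m\theta_{n_*}+\sup_{\|w\|\le1}\sum_i\E_g\big(|\ip w{gx_i}|-\ell\big)_+ ,
\]
where $W$ has $k_n$ rows of norm at most $1$.

In the $n$th term, $\|W\|_F\le\sqrt{Rn}$ and $\phi$ is $\theta_n$-Lipschitz. Rescale and apply Lemma~\ref{lem:orbit} with $\Gamma_iu=\xi_i\E_gu(g)$. The means contribute at most $\theta_n\sqrt m$. The expectation of the term is therefore at most
\[
C\ell^2\theta_n\sqrt{Rn}\,\sqrt{m(\kappa+2Rn)}
\le C\ell^2R^3\sqrt m\,\big(\sqrt\kappa+\min\{\beta,\sqrt{n_*}\}\big).
\]
Here we used $\theta_n\sqrt n\le R$ and $\theta_nn\le R^2\min\{\beta,\sqrt{n_*}\}$. There are at most $\ell$ such terms.

The middle term is at most $R^2\sqrt m\min\{\beta,m^{1/4}\}$. In the last term, each summand has mean at most $e^{-\ell^2/2}\le1/m$. Lemma~\ref{lem:orbit}, with $k=1$ and $\Gamma_iu=\E_gu(g)$, bounds the expectation of that term by $1+C\ell^2\sqrt{m\kappa}$. Dividing by $m$ and inserting $R=(C\ell^{3/2})^L$ proves the bound. \qed

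\subsection{Lower Bounds in Parts (a) and (c)}

Both classes contain $\pm f_w$ for $\|w\|\le1$, where $f_w(x)=\E_g\relu\ip w{gx}$, because nonnegative values pass unchanged through the later activations. If $w$ is a top unit eigenvector of $\Sigma$, then $\E f_w=1/\sqrt{2\pi}$. Jensen's inequality gives
\begin{equation}\label{eq:floor}
\Rad\ge c/\sqrt m .
\end{equation}

So assume $\kappa>8$. Let $\psi$ attain the maximum in \eqref{eq:kappa}, and put $r=\dim_\psi$. Decompose its isotypic component by isometric intertwiners $S_1,S_2,\dots$ with orthogonal ranges, such that $\Sigma S_j=\nu_jS_j$ and $1\ge\nu_1\ge\nu_2\ge\cdots$. Since $E_\psi=r\sum_j\nu_j$ and $c_\psi\le4$, we have $\sum_{j\ge2}\nu_j\ge r\kappa/8$.

Put $b_i=S_1^\top x_i$, and $X_j=(S_j^\top x_i)_{i\le m}\in\R^{mr}$ for $j\ge2$. These vectors are independent. For a unit vector $(\alpha_j)_{j\ge2}$, the map $S=(S_1+\sum_j\alpha_jS_j)/\sqrt2$ is an isometric intertwiner. For $v$ uniform on the unit sphere of $\R^r$, we have $\E_vf_{Sv}(x)=\frac12\E_v|\ip v{S^\top x}|$. Hence
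\[
\sup_w\sum_i\xi_if_w(x_i)\ge\frac1{2\sqrt2}\,\Theta\Big(\sum_{j\ge2}\alpha_jX_j\Big),\qquad
\Theta(u)=\sum_i\xi_i\,\E_v|\ip v{b_i+u_i}| .
\]
The function $\Theta$ is $\sqrt m$-Lipschitz.

Fix the signs. As the class contains $\pm f_w$, we may assume that $I=\{i:\xi_i=1\}$ has at least $m/2$ elements. Define a unit vector $e\in\R^{mr}$ by $e_i=b_i/(\|b_i\|\sqrt{|I|})$ for $i\in I$, and $e_i=0$ otherwise. Let $p_j=\ip{X_j}e$ and choose $\alpha=p/\|p\|$. The $p_j\sim N(0,\nu_j)$ are independent of each other and of $b$, and $\E\|p\|\ge c\sqrt{r\kappa}$. Given $(b,p)$, the vector $\sum_j\alpha_jX_j$ has the law of
\[
\|p\|e+\zeta-\ip\zeta e\,e,\qquad\zeta\sim N(0,s^2I),\qquad s^2=\sum_j\alpha_j^2\nu_j\le\nu_1 .
\]
Dropping $\ip\zeta e\,e$ changes $\E\Theta$ by at most $\sqrt m$. Also $\E\Theta(\zeta)\ge0$, because the $b_i+\zeta_i$ are identically distributed and $\sum_i\xi_i\ge0$.

For a standard normal $z$, the function $t\mapsto\E|t+sz|$ is even and convex, with slope at least $1/2$ for $t\ge\sqrt{\nu_1}$. Adding $\|p\|e_i$ moves $\ip v{b_i}$ away from zero. So for each $i\in I$, the expectation of the $i$th term of $\Theta$ increases by at least
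\[
\frac{\E\|p\|}{2\sqrt{|I|}}\ \E\Big[\frac{|\ip v{b_i}|}{\|b_i\|}\,\mathbf 1\{|\ip v{b_i}|\ge\sqrt{\nu_1}\}\Big]\ge\frac{c\,\E\|p\|}{\sqrt{r|I|}} .
\]
The last step holds because the event in the indicator has probability above $0.3$, while $\|b_i\|^2\le10r\nu_1$ has probability at least $0.9$. Summing over $I$ gives $\Rad\ge(c\sqrt\kappa-C)/\sqrt m$. Together with \eqref{eq:floor}, this proves the lower bounds. \qed

\section{Proof of Theorem~\ref{thm:lip}}

Let $\mathcal W$ be the symmetric convex body of filters of norm at most $1$ that satisfy \eqref{eq:flat}. By induction on depth, $|f(x)|$ is at most an average of terms $|\ip wx|$ with $w\in\mathcal W$, with weights independent of $x$. So $|\E\bar f|\le\lambda B$, and centering changes $\Rad$ by at most $\lambda B/\sqrt m$.

Apply (G3) to finite subclasses, with $\varphi$ the maximum. Given $z_i$, the vector $\xi_iD\Psi(z_i)z_i'$ is Gaussian with covariance at most the identity. By convexity it may be replaced by a standard Gaussian $\zeta_i\in\R^d$. Thus
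\[
\E\sup_f\sum_i\xi_i\big(\bar f(x_i)-\E\bar f\big)\le\frac\pi2\,\E\sup_f\sum_i\ip{\nabla\bar f(x_i)}{\zeta_i}.
\]
Expanding the chain rule over paths shows that $\nabla f$ is a convex combination of maps $x\mapsto s(x)w$. Here $w\in\mathcal W$ and $s=\prod_{l<L}\sigma_l'\circ f_l$ with $f_l\in\F_l$. So the last supremum is at most $\sup_{w\in\mathcal W}Y(w)$, where
\[
Y(w)=\sup_s\sum_i\big\langle\E_g\,s(gx_i)\,g^\top w,\ \zeta_i\big\rangle .
\]
The function $Y$ is convex and positively homogeneous. Its supremum over $\mathcal W$ is therefore at most twice its maximum over a $\frac12$-net in the norm of $\mathcal W$. Such a net has at most $5^d$ points.

Fix the sample and a net point $w$, and view functions as elements of $L^2(G)^m$ through their values at the points $gx_i$. By \eqref{eq:flat}, the linear map $s\mapsto(\E_g\,s(gx_i)g^\top w)_i$ has norm at most $\lambda$. Since $|s|\le1$, the variable $Y(w)$ is $\lambda\sqrt m$-Lipschitz in $\zeta$. The map $(f_1,\dots,f_{L-1})\mapsto s$ is $\beta\sqrt L$-Lipschitz, so (G2) gives
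\[
\E_\zeta Y(w)\le\lambda\beta\sqrt L\,\sum_{l<L}\omega(\F_l).
\]
Put $\rho^2=\sum_i\|x_i\|^2$. Every $\F_l$ has radius at most $\rho$. The set $\F_1$ is the image of the unit ball under a map of Hilbert--Schmidt norm $\rho$, so $\omega(\F_1)\le\rho$. By (G1) and (G2), $\omega(\F_{l+1})\le\omega(\F_l)+2\rho$. Using (G1) once more, over the net,
\[
\E_\zeta\sup_{w\in\mathcal W}Y(w)\le C\lambda\big(\beta L^{5/2}\rho+\sqrt{md}\big).
\]
Since $\E\rho\le B\sqrt m$, the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:finite}}

\begin{lemma}\label{lem:restrict}
If $K$ is a closed subgroup of a compact group $G$, then $\kappa(G)\le\kappa(K)\le[G:K]\,\kappa(G)$.
\end{lemma}
\begin{proof}
Over $\mathbb C$ we have $\Sigma=\bigoplus_\pi\Sigma_\pi\otimes I_{d_\pi}$, where $\pi$ runs over the complex irreps of $G$ and $d_\pi$ is the degree. Put $\mu_\pi=\tr\Sigma_\pi$. If $\pi$ occurs in the complexification of $\psi$, then the triple $(c_\psi,\dim_\psi,E_\psi)$ is one of
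\[
(1,\ d_\pi,\ \mu_\pi d_\pi),\qquad(2,\ 2d_\pi,\ 2\mu_\pi d_\pi),\qquad(4,\ 2d_\pi,\ \mu_\pi d_\pi).
\]
Hence $\kappa(G)=\max\{1,\max_\pi\mu_\pi/d_\pi\}$.

For a complex irrep $\tau$ of $K$ we have $\mu_\tau=\sum_\pi[\pi:\tau]\mu_\pi$, where $[\pi:\tau]$ is the multiplicity of $\tau$ in the restriction of $\pi$. If $\tau$ occurs in $\pi$, then $\mu_\tau\ge\mu_\pi$ and $d_\tau\le d_\pi$. This gives the first inequality. Frobenius reciprocity gives $\sum_\pi[\pi:\tau]d_\pi=[G:K]d_\tau$, and hence the second.
\end{proof}

The next lemma is classical (compare \cite{BW65}). We derive it from Jordan's theorem, which says that a finite subgroup of $\mathrm{GL}_n(\mathbb C)$ has an abelian subgroup of index bounded in terms of $n$.

\begin{lemma}\label{lem:jordan}
For every compact Lie group $G$ there is a constant $I_G$ such that each finite $H\le G$ has a subgroup of index at most $I_G$ that lies in a conjugate of $T$.
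\end{lemma}
\begin{proof}
Apply Jordan's theorem in a fixed faithful representation of $G$ to obtain an abelian subgroup $K\le H$ of bounded index. Fix a bi-invariant metric on $G$. Choose $\epsilon$ so that $\exp$ maps the $\epsilon$-ball of the Lie algebra bijectively onto the $\epsilon$-ball $\Omega$ around the identity. Let $K_0$ be generated by $K\cap\Omega$. Distinct cosets of $K_0$ in $K$ are at distance at least $\epsilon$, so $[K:K_0]$ is bounded by compactness.

Let $a=\exp X$ and $b=\exp Y$ lie in $K\cap\Omega$, with $\|X\|,\|Y\|<\epsilon$. Injectivity of $\exp$ gives $\operatorname{Ad}_aY=Y$. So $a$ commutes with $\exp(tY)$ for all $t$, and injectivity again gives $\operatorname{Ad}_{\exp(tY)}X=X$. Thus $[X,Y]=0$. The logarithms of the generators span an abelian subalgebra, so $K_0$ lies in a torus. Every torus lies in a conjugate of $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
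Conjugate subgroups have the same $\kappa$, since $\Sigma$ commutes with $G$. With $K_0$ from Lemma~\ref{lem:jordan}, Lemma~\ref{lem:restrict} gives $\kappa(T)\le\kappa(K_0)\le I_G\kappa(H)$. Restricting to the trivial subgroup gives $\tr\Sigma\le|H|\kappa(H)$. This proves (a).

If $N>2F$, distinct frequencies restrict to distinct characters of $T_N$. So $\kappa(T_N)=\kappa(T)$, which proves (b).

If the identity component of $G$ is abelian, it equals $T$, and $\kappa(T_N)\le[G:T]\,\kappa(G)$ for large $N$. Otherwise $G/T$ has positive dimension. In that case take $\Sigma=I$ on a finite sum of isotypic components of $L^2(G)$, so that $\kappa(G)=1$. Now $\kappa(T)$ is at least the dimension of the space of $T$-fixed vectors in this sum. By the Peter--Weyl theorem, that dimension tends to $\dim L^2(G/T)=\infty$ as components are added. By (a), the ratio is unbounded.
\end{proof}

\end{document}
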